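\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\uw}{\underline{\omega}}

\title{A Note on Linear Pricing Formulas and the Bertrand Paradox under Market Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bertrand competition among $n\ge2$ zero-cost firms facing bounded willingness to pay, when each firm must price by a formula in its own signal. Formulas come from a finite-dimensional linear space of continuous functions that strictly contains the constants, such as the affine functions or the polynomials of bounded degree. For every such space, a suitable market segmentation sustains positive profit in a pure Nash equilibrium. The supremum of industry profit lies between $C(n+e-2)$ and $C(n)$, where $C(n)$ is the explicit bound imposed by deviations to uniform prices. Neither $n$ nor $e-2$ can be improved in general. Full surplus extraction is possible if mean willingness to pay exceeds $n$ times the uniform-price monopoly profit, and impossible if it falls short of that amount.

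\medskip
\noindent\emph{Keywords:} Personalized Pricing, Pricing Formulas, Bertrand Competition, Market Segmentation
\end{abstract}

\tableofcontents

\section{Introduction}

A firm that personalizes prices needs both data and a rule that turns the data into a price. The rule is often a formula with finitely many coefficients, for instance a base price plus a multiple of a consumer score. The theory of market segmentation varies the data and lets the firm use any rule.\footnote{See \cite{BBM2015} for monopoly and \cite{EGKL2026} for differentiated goods.} Under that assumption, \cite{XZZ2026} prove that no segmentation gives Bertrand competitors a positive profit when willingness to pay is bounded. Profit is also zero at the other extreme, where each firm must charge everyone the same price. Is it zero in between, when firms price by formula?

This note shows that it need not be. Suppose each firm chooses an intercept and the weights on finitely many continuous features of its signal, not all constant. Whatever the features are, and however many there are, some segmentation sustains positive profit in an exact, pure equilibrium. The attainable profit also depends little on the features. Deviations to uniform prices bound industry profit by an explicit number $C(n)$, and every profit below $C(n+e-2)$ is attainable (Theorem~\ref{thm:main}). So all other deviations together discipline the market by no more than $e-2\approx0.72$ of an additional competitor. The upper bound is attained, with full surplus extraction, when willingness to pay is dispersed enough. The lower bound is asymptotically exact as $n$ grows, provided willingness to pay is bounded away from zero (Theorem~\ref{thm:sharp}).

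The zero-profit argument lets a firm cut its high quotes while keeping its low ones. A linear formula may be unable to do that. We construct segmentations under which a firm can reach the consumers it has priced out only by flattening its formula or by abandoning some of its own customers. Allowing two firms to add a ceiling to their formulas brings profit back to zero (Proposition~\ref{prop:cap}).

\section{Model and Main Results}

The market is that of \cite{XZZ2026}. Firms $i\in N=\{1,\dots,n\}$, $n\ge2$, sell a homogeneous good at zero cost. A unit mass of consumers has willingness to pay (WTP) $\omega$ with distribution $\mu$ on $[0,\ow]$, where $\ow\in(0,\infty)$ is the largest point of the support. A \emph{segmentation} is a measurable map $\pi:[0,\ow]\to\Delta(\R^n)$. It draws signals $(m_1,\dots,m_n)$, and firm $i$ observes $m_i$. At prices $\mathbf p\in[0,\infty)^n$, firm $i$ earns a measurable amount $q_i(\mathbf p,\omega)\ge0$. This amount is zero if $p_i>\min\{\omega,\min_jp_j\}$, and the amounts sum to $\min_jp_j$ if $\min_jp_j\le\omega$. The sharing rule $q$ is otherwise arbitrary. Writing $r_i:=\min\{\omega,\min_{j\ne i}p_j\}$, we have
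\begin{equation}\label{eq:q}
p_i\ind\{p_i<r_i\}\le q_i(\mathbf p,\omega)\le p_i\ind\{p_i\le r_i\},
\end{equation}
with equality on the right unless $p_i>0$ and a rival also quotes $p_i$.

Only the strategy sets are different. Firm $i$ has a \emph{formula space} $V_i$: a finite-dimensional linear space of continuous functions $\R\to\R$ that contains the constants and at least one nonconstant function. The firm chooses $f\in V_i$ and quotes $f(m_i)^+:=\max\{f(m_i),0\}$.\footnote{The formulas used in our equilibria are nonnegative at every signal sent. They remain equilibria if negative quotes are charged at a loss instead of being raised to zero.} A mixed strategy is a Borel probability measure on $V_i$. Let $Q_i$ be the expected profit of firm $i$ and $Q:=\sum_iQ_i$. Let $Q^*$ be the supremum of $Q$ over all segmentations and all Nash equilibria, pure or mixed.

\begin{example}
Two firms use affine formulas. WTP is $1$, $4$ or $16$ with probabilities $3/4$, $3/16$ and $1/16$, so $\E\omega=5/2$ and no uniform price earns more than $1$. A fair coin splits the market into two halves. Both firms see the same score, which is $m=\omega$ in one half and $m=80-\omega$ in the other. If they use the formulas $m$ and $80-m$, every consumer pays her WTP and each firm earns $5/4$.

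This is an equilibrium. A deviation that earns in only one half gets at most $5/4$. A deviation that earns in both takes values in $(0,16]$ at two scores at least $48$ apart, so its slope is at most $1/3$ in absolute value. In each half, compare its quotes with the uniform price equal to the lowest WTP at which it makes a profitable sale. Where its quote is nonincreasing in $\omega$, it earns at most $1$ per consumer. In the other half it earns at most $1+\E(\omega-1)/3=3/2$ per consumer. The total is again at most $5/4$.
\end{example}

To state the general result, let $D(a):=\mu((a,\infty))$ and define, for $c>0$,
\[
H(c):=\int_0^{\ow}\min\{D(a),c/a\}\,da,\qquad h(c):=H(c)/c .
\]
Since $D>0$ on $[0,\ow)$, the function $h$ is continuous and strictly decreasing, from $\infty$ to $0$. For real $\kappa\ge1$, let $c_\kappa$ solve $h(c_\kappa)=\kappa$, and put
\[
C(\kappa):=\kappa c_\kappa=H(c_\kappa)>0 .
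\]
The function $C$ is nonincreasing and depends only on $\mu$. If every consumer has WTP $1$, then $C(\kappa)=\kappa e^{1-\kappa}$.

\begin{theorem}\label{thm:main}
For every $n\ge2$, every $\mu$ and $q$ as above, and all formula spaces $V_1,\dots,V_n$,
\[
e^{2-e}\,C(n)<C(n+e-2)\le Q^*\le C(n).
\]
Moreover, each number in $[0,C(n+e-2))$ is, under some segmentation, the industry profit of a pure Nash equilibrium in which all consumers buy and all firms earn the same.
\end{theorem}

\begin{proof}
Step 1 proves the first and last inequalities. Step 2 constructs a distribution of quotes that resists two kinds of deviation. Steps 3 and 4 choose signals so that no other kind can be profitable.

\medskip\noindent\emph{Step 1: the outer inequalities.}
Fix an equilibrium with $Q>0$. Let $p\le s$ be the two lowest quotes, counted with multiplicity, and let $z:=\min\{p,\omega\}$. Then $Q=\E[p;\,p\le\omega]\le\E z$. By \eqref{eq:q}, the constant formula $a>0$ earns firm $i$ at least $a\Pr(r_i>a)$. Hence
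\begin{equation}\label{eq:uniform}
\sum_{i\in N}\Pr(r_i>a)\le\min\{nD(a),Q/a\}.
\end{equation}
The list $r_1,\dots,r_n$ consists of $n-1$ copies of $z$ and one copy of $\min\{s,\omega\}$. Integrating \eqref{eq:uniform} over $a$ gives
\begin{equation}\label{eq:integrated}
(n-1)Q+\E\min\{s,\omega\}\le nH(Q/n)=Q\,h(Q/n).
\end{equation}
As $\E\min\{s,\omega\}\ge Q$, we get $h(Q/n)\ge n$, that is, $Q\le C(n)$.

For the first inequality, let $A(b):=b^{-1}\int_{\{a:\,aD(a)<b\}}D(a)\,da$. We claim that $A(b)\ge1$ for $0<b\le c_n$. If $aD(a)<b$ for all $a$, then $A(b)=h(b)\ge n$. Otherwise let $a_1:=\inf\{a:aD(a)\ge b\}>0$. Since $D$ is nonincreasing and right-continuous, $D\ge b/a_1$ on $[0,a_1)$, which proves the claim. By Tonelli's theorem,
\[
e-2=h(c_{n+e-2})-h(c_n)=\int_{c_{n+e-2}}^{c_n}A(b)\,\frac{db}{b}\ge\ln\frac{c_n}{c_{n+e-2}} .
\]
So $C(n+e-2)>nc_{n+e-2}\ge e^{2-e}C(n)$.

\medskip\noindent\emph{Step 2: the quotes.}
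Zero profit is attained when all firms quote zero, so consider a positive target. A \emph{scheme} is a joint distribution of $\omega\sim\mu$ and quotes $x_1,\dots,x_n\in[0,\ow]\cup\{\infty\}$, where $\infty$ stands for any price above $\ow$. Define $r_i$ from these quotes, and let $U_i:=\E[x_i;\,x_i\le r_i]$. Call the scheme \emph{stable} if ties at positive finite quotes have probability zero and, for every $i$,
\begin{align}
\E\big[\varphi(x_i);\ x_i<\infty,\ \varphi(x_i)\le r_i\big]&\le U_i\quad\text{for all Borel }\varphi:[0,\ow]\to[0,\infty),\label{eq:S1}\\
\sup_{a\ge0}\,a\Pr(r_i\ge a)&<U_i.\label{eq:S2}
\end{align}
Thus revising only the finite quotes does not pay, and every uniform price is worse by a fixed margin.

Since $H$ is continuous and $H(0+)=0$, every target in $(0,C(n+e-2))$ equals $H(c)$ for some $c\in(0,c_{n+e-2})$. Fix such a $c$. Let $u$ be uniform on $(0,1)$ and set $\omega:=\inf\{a\ge0:D(a)\le u\}$. Then $\omega>a$ if and only if $D(a)>u$, so $\omega\sim\mu$. Put
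\[
p:=\min\{\omega,c/u\}.
\]
Let $T$ be independent of $u$, with density $1/t$ on $[1,e]$. Independently again, draw an ordered pair of distinct firms uniformly at random, and call them the leader and the follower. The leader quotes $p$. The follower quotes $pT$ if $pT<\omega$, and $\infty$ otherwise. All other firms quote $\infty$.

Every consumer buys, and ties at positive finite quotes have probability zero. Since $\Pr(p>a)=\min\{D(a),c/a\}$, we have $U_i=H(c)/n$. The leader has $r_i\le pT$ and every other firm has $r_i=p$. Using $\Pr(p\ge a)\le c/a$ and $\E T=e-1$,
\[
a\Pr(r_i\ge a)\le\frac{(n-1)c+c\,\E T}{n}=\frac{(n+e-2)c}{n}<\frac{H(c)}{n}.
\]
This is \eqref{eq:S2}.

We check \eqref{eq:S1} separately on two events. On $\{p=\omega\}$, only the leader has a finite quote, and it already collects $\omega$. On $\{p<\omega\}$, we have $p=c/u$, and the law of $p$ restricted to this event has density $c/x^2$ on
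\[
X:=\{x>0:D(x)>c/x\}.
\]
A finite quote $x=pT$ of the follower also lies in $X$, because $x<\omega$ gives $D(x)>u\ge c/x$. Given $p$, the variable $pT$ has density $1/x$ on $[p,ep]$. So the joint density of the leader's quote $y$ and the follower's finite quote $x$ is at most $c/(y^2x)$, and it vanishes unless $y<x$ and $x\in X$.

Suppose a firm replaces the quote $x\in X$ by $a>0$. It holds each role with probability $1/n$. Adding the two roles, the density in $x$ of its profit on $\{p<\omega\}$ is at most
\[
\frac1n\left[\frac{c}{x^2}\,a\Pr(xT\ge a)+\ind\{a<x\}\,a\int_a^x\frac{c\,dy}{y^2x}\right]
=\frac{c}{nx^2}\Big[a\Pr(T\ge a/x)+(x-a)^+\Big].
\]
The last bracket equals $x$ for $a\le x$. It equals $xt(1-\ln t)\le x$ for $a=tx$ with $1\le t\le e$, and it is zero for $a>ex$. The price $a=0$ earns nothing. Hence any $\varphi$ earns at most $\int_Xc/(nx)\,dx=\E[p;\,p<\omega]/n$ on this event, which is what the firm earns there under the scheme. The scheme is stable.

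\medskip\noindent\emph{Step 3: the signals.}
In this step and the next we show that \emph{every} stable scheme is the outcome of a pure Nash equilibrium under some segmentation. Each firm is treated separately, and we drop its index.

Call an open interval \emph{live} if some function in $V$ is nonconstant on it. Choose a live interval $J$ on which the restrictions of the functions in $V$ span a space of least dimension, say $d+1$, where $d\ge1$. All signals will lie in $J$, so we identify $V$ with this space of restrictions. By minimality, restriction from $J$ to a live subinterval is injective. Since $V$ contains the constants, a nonconstant $g\in V$ is nonconstant on every live subinterval of $J$. We use two consequences.
\begin{itemize}
\item[(a)] Given finitely many nonzero functions in $V$, every live interval $I\subset J$ contains a live interval on which none of them has a zero. It suffices to treat one nonconstant $g$. Any component of $I\cap\{g\ne0\}$ either equals $I$ or has an endpoint at which $g$ vanishes. In both cases $g$ is nonconstant on it.
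\item[(b)] Every live interval contains a \emph{live point}, meaning a point such that every open interval around it is live. Otherwise all functions in $V$ would be locally constant on the interval, hence constant.
\end{itemize}
Call a finite set $S\subset J$ \emph{independent} if the evaluations at its points are linearly independent functionals on $V$. For each independent $S$ with $|S|\le d$, fix a nonzero $g_S\in V$ that vanishes on $S$. If $g_S(w)\ne0$, then $w\notin S$ and $S\cup\{w\}$ is independent.

We first find the shape of the equilibrium formula. By (a) and (b), there is an independent set $Y=\{y_1,\dots,y_d\}$ of live points. Take disjoint open intervals $I_k\subset J$ around the $y_k$, so small that any choice of one point from each is independent. The function $g_Y$ is nonconstant, so there are $y_k'\in I_k$ with $g_Y(y_k')\ne0$. Choose $g\in V$ with $g(y_k)=-g_Y(y_k')$ for all $k$. For small $\delta>0$, the function $f_0:=g_Y+\delta g$ has strictly opposite signs at $y_k$ and $y_k'$, for every $k$. Among its zeros between these two points, let $z_k$ be the one nearest to the point where $f_0$ is positive. Then $\{z_1,\dots,z_d\}$ is independent, $f_0(z_k)=0$, and $f_0>0$ on an open interval $P_k\subset J$ with endpoint $z_k$. Every open subinterval of $P_k$ with endpoint $z_k$ is live.

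Let $\gamma:=U-\sup_aa\Pr(r\ge a)>0$. Choose $\varepsilon>0$ and an integer $K$ with
\begin{equation}\label{eq:K}
2\varepsilon+2\ow/K<\gamma,\qquad \ow/K<U/d .
\end{equation}
We now choose \emph{outside points} $w_{k\ell}\in P_k$, for $k\le d$ and levels $\ell\le K$, together with radii $\rho_0\ge\rho_1\ge\dots\ge\rho_K>0$. Start with $\rho_0$ so small that the $\rho_0$-neighborhoods of the $z_k$ lie in $J$. At level $\ell$, pick $w_{1\ell},\dots,w_{d\ell}$ one at a time, with $|w_{k\ell}-z_k|<\rho_{\ell-1}$, so that every set of at most $d+1$ outside points chosen so far is independent. This is possible by (a), since only the zeros of finitely many functions $g_S$ must be avoided.

Say that $f$ is \emph{active} at $m$ if $f(m)\in[0,\ow]$. Let $B_\ell$ be the set of $f\in V$ that are active at $d+1$ or more outside points of level at most $\ell$. The values on an independent set of size $d+1$ are linear coordinates on $V$. So $B_\ell$ is bounded in $V$, and therefore equicontinuous at each $z_k$. Complete level $\ell$ by choosing $\rho_\ell\le\rho_{\ell-1}$ such that
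\begin{equation}\label{eq:flat}
|f(m)-f(z_k)|\le\varepsilon
\end{equation}
for all $f\in B_\ell$, all $k$, and all $m$ with $|m-z_k|<\rho_\ell$.

One more radius is needed. For each outside point $w$, the set $\{z_1,\dots,z_d,w\}$ is independent, because $f_0(w)\ne0$. The evaluation map on this set keeps a uniformly bounded inverse when the $z_k$ are moved slightly. Hence, for some $\rho'\in(0,\rho_K]$, the set
\[
B':=\left\{f\in V:\begin{array}{l}f\text{ is active at some outside point and,}\\ \text{for every }k,\text{ at some point within }\rho'\text{ of }z_k\end{array}\right\}
\]
is bounded. Choose $\rho\in(0,\rho']$ such that \eqref{eq:flat} also holds for all $f\in B'$, all $k$, and all $m$ with $|m-z_k|<\rho$.

Finally let $f^*:=\lambda f_0$. Take $\lambda$ so large that $f^*>\ow$ at every outside point and, for each $k$, at some point of $P_k$ at distance less than $\rho$ from $z_k$. For $x\in[0,\ow]$, let $\xi_k(x)$ be the first point at which $f^*=x$ when moving from $z_k$ into $P_k$. The map $\xi_k$ is monotone, hence Borel, and $|\xi_k(x)-z_k|<\rho$. Draw $(k,\ell)$ uniformly from $\{1,\dots,d\}\times\{1,\dots,K\}$, independently of the scheme and of the other firms' draws, and send the firm
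\[
m:=\begin{cases}\xi_k(x)&\text{if }x<\infty,\\ w_{k\ell}&\text{if }x=\infty.\end{cases}
\]
The conditional law of the $n$ signals given $\omega$ is the segmentation. If every firm uses its formula $f^*$, prices follow the scheme, and by \eqref{eq:q} each firm earns its $U$.

\medskip\noindent\emph{Step 4: no formula does better.}
Consider a deviation $f\in V$. We bound its profit by the right side of \eqref{eq:q}. It earns nothing at a signal where it is not active, and each outside point is sent with probability at most $1/(dK)$. Write $\Xi_k:=\xi_k([0,\ow])$. Conditional on $k$, condition \eqref{eq:S1} with $\varphi=(f\circ\xi_k)^+$ shows that $f$ earns at most $U$ on $\{x<\infty\}$. There are four cases.
\begin{enumerate}
\item \emph{$f$ is active at no outside point.} Then it earns at most $U$.
\item \emph{$f$ is active at between $1$ and $d$ outside points, and nowhere on some $\Xi_k$.} Then it earns at most $(1-1/d)U+\ow/K$, which is less than $U$ by \eqref{eq:K}.
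\item \emph{$f$ is active at between $1$ and $d$ outside points, and somewhere on every $\Xi_k$.} Then $f\in B'$, so \eqref{eq:flat} holds on every $\Xi_k$.
\item \emph{$f$ is active at more than $d$ outside points.} Let $j$ be the least level with $f\in B_j$. Then \eqref{eq:flat} holds on every $\Xi_k$ and at every $w_{k\ell}$ with $\ell>j$. Also, $f$ is active at no more than $d$ outside points of level below $j$, and level $j$ has only $d$ points.
\end{enumerate}
In the last two cases, \eqref{eq:flat} holds at every signal where $f$ is active, apart from at most $2d$ outside points. Those points are sent with probability at most $2/K$. At any other signal the firm earns at most $a_k\ind\{a_k\le r\}+2\varepsilon$, where $a_k:=(f(z_k)-\varepsilon)^+$. Since $k$ is independent of $r$, the deviation earns at most
\[
(U-\gamma)+2\varepsilon+2\ow/K<U .
\]
No pure deviation is profitable, and therefore no mixed one is. Applying this to the scheme of Step 2 completes the proof.
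\end{proof}

Since $e^{2-e}>0.48$, the theorem determines $Q^*$ up to a factor of about two in every market. For a duopoly in which all consumers have WTP $1$, it gives $e^{2-e}\le Q^*\le2/e$. The next result shows where each bound is reached. Let $R:=\sup_aaD(a)=\sup_aa\Pr(\omega\ge a)$ be the profit of a monopolist who charges a uniform price.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If $\E\omega>nR$, some segmentation has a pure Nash equilibrium in which every consumer pays her WTP, so that $Q^*=C(n)=\E\omega$. If $\E\omega<nR$, then $Q^*<\E\omega$.
\item[(ii)] Fix $\mu$ with support in $[\uw,\ow]$, where $\uw>0$. As $n\to\infty$, uniformly over formula spaces and sharing rules,
\[
Q^*\sim C(n+e-2)\sim\ow\,n\,e^{3-e-n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let a uniformly drawn firm quote $\omega$, and let the others quote $\infty$. Then $r_i=\omega$ and $U_i=\E\omega/n$ for every $i$. Condition \eqref{eq:S1} is immediate, and \eqref{eq:S2} says that $R<\E\omega/n$. Steps 3 and 4 above give the equilibrium. Since $Q^*\le C(n)\le\E\omega$, the three numbers are equal.

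For the converse, suppose $\E\omega<\kappa R$ for some $\kappa\ge1$. Then $c_\kappa\le\E\omega/\kappa<R$, so $D(a)>c_\kappa/a$ on an interval. Therefore
\begin{equation}\label{eq:strict}
\E\omega<\kappa R\quad\Longrightarrow\quad C(\kappa)<\int_0^{\ow}D(a)\,da=\E\omega .
\end{equation}
Now take $\kappa=n$.

(ii) For $c\le\uw$,
\[
h(c)=1+\ln(\uw/c)+\int_{\uw}^{\ow}\min\{D(a)/c,1/a\}\,da .
\]
The integral tends to $\ln(\ow/\uw)$ as $c\to0$. So $c_\kappa\sim\ow e^{1-\kappa}$ as $\kappa\to\infty$, and $C(n+e-2)\sim\ow ne^{3-e-n}$. By Theorem~\ref{thm:main}, it remains to bound $Q^*$ from above.

Fix an equilibrium with $Q>0$, and define $p$, $s$ and $z$ as in Step 1. Weight outcomes by profit: let $\Pr^*(F):=\E[p;\,F,\ 0<p\le\omega]/Q$, with expectation $\E^*$. Put $T:=s/p\ge1$ on $\{p>0\}$.

For $t>1$, any firm can divide its possibly random formula by $t$, which divides all its quotes by $t$. On $\{0<p\le\omega\}$, rank the firms by their quotes, breaking ties by index. By making this deviation alone, the first firm would earn $p/t$, and the second would earn $s/t$ whenever $s<tp$. Adding the $n$ equilibrium conditions gives $Q\ge Q/t+Q\,\E^*[T;\,T<t]/t$, or
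\[
\E^*[T;\,T<t]\le t-1 .
\]
On $\{T<t\}$ we have $1=T/t+T\int_T^t\tau^{-2}d\tau$. Hence
\[
{\Pr}^*(T<t)=\frac{\E^*[T;\,T<t]}{t}+\int_1^t\frac{\E^*[T;\,T<\tau]}{\tau^2}\,d\tau
\le\frac{t-1}{t}+\int_1^t\frac{\tau-1}{\tau^2}\,d\tau=\ln t .
\]
So $T$ stochastically dominates the ratio used in Step 2. In particular,
\[
\E^*\min\{T,e\}\ge1+\int_1^e(1-\ln t)\,dt=e-1 .
\]

Next, little profit comes from prices close to WTP. By \eqref{eq:uniform}, $\Pr(z>a)\le Q/(na)$. With $b:=\uw/e$ and $L:=2+\ln(\ow/\uw)$,
\[
Q\,{\Pr}^*(p>b)\le\E[z;\,z>b]=b\Pr(z>b)+\int_b^{\ow}\Pr(z>a)\,da\le\frac{QL}{n}.
\]
On $\{0<p\le\omega\}$, the variable $\min\{T,\omega/p\}$ is at least $1$, and it is at least $\min\{T,e\}$ when $p\le b$. Thus
\[
\E\min\{s,\omega\}\ge Q\,\E^*\min\{T,\omega/p\}\ge Q\,(e-1)(1-L/n).
\]
Substitute this in \eqref{eq:integrated}, and use $h(c)\le1+\ln(\ow/c)$ for $c\le\ow$. We obtain
\[
n+e-2-\frac{(e-1)L}{n}\le1+\ln\frac{n\ow}{Q},
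\]
that is, $Q\le\ow\,n\,e^{3-e-n}\,e^{(e-1)L/n}$. The last factor tends to $1$ and depends only on $n$ and $\mu$.
\end{proof}

Part (ii) shows that $e-2$ cannot be replaced by a smaller constant in Theorem~\ref{thm:main}. Nor can $C(n)$ be replaced by $C(\kappa)$ for any $\kappa>n$. Indeed, if $D(a)=\min\{1,1/a\}$ on $[0,\ow)$ with $n<1+\ln\ow<\kappa$, then $R=1$ and $\E\omega=1+\ln\ow$. Part (i) and \eqref{eq:strict} give $Q^*=\E\omega>C(\kappa)$.

A duopoly with WTP uniform on $[0,1]$ lies on the boundary $\E\omega=2R$, which part (i) does not cover. There $Q^*$ is still the whole surplus, $1/2$. To see this, take $0<\eta\le1/8$ and change the scheme in part (i) so that both firms quote zero when $\omega\in[3/4,3/4+\eta]$. Condition \eqref{eq:S1} still holds, and $U_i=1/4-3\eta/8-\eta^2/4$. A uniform price earns at most $\max\{(1-\eta)^2/4,\,3/16\}<U_i$. So the scheme is stable, and we may let $\eta\to0$.

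No finite list of continuous features restores the Bertrand paradox, but one nonlinear parameter does.

\begin{proposition}\label{prop:cap}
Suppose two of the firms may also choose a ceiling $b\in[0,\infty]$ and quote $\min\{f(m_i)^+,b\}$. Then $Q=0$ in every Nash equilibrium under every segmentation.
\end{proposition}

\begin{proof}
We use the deviation of \cite{XZZ2026}. Let $\overline z$ be the essential supremum of $z=\min\{\omega,\min_jp_j\}$, and suppose $\overline z>0$. Pick $a\in(\overline z/2,\overline z)$ with $\Pr(z=a)=0$. If one of the two firms lowers its ceiling to $\min\{b,a\}$, its profit is unchanged on $\{z<a\}$ and equals $a$ on $\{z>a\}$. So $a\Pr(z>a)\le\E[q_i;\,z>a]$ for both firms. Adding the two inequalities gives $2a\le\overline z$, a contradiction. Hence $Q\le\E z=0$.
\end{proof}

\section{Discussion and Future Work}

The closest results are the zero-profit theorems of \cite{JS2015}, for correlated equilibrium, and \cite{XZZ2026}, for arbitrary segmentations. Both allow any response to a signal. Theorem~\ref{thm:main} shows that linear formulas do not even approximate that conclusion uniformly over segmentations, since its lower bound does not fall as the dimension grows. Unlike the folk theorem of \cite{BM1999}, it needs neither unbounded monopoly profit nor mixed strategies. Equilibrium within a parametric family of strategies is an old idea in auctions (\citealt{Rothkopf1969}; \citealt{AFR2008}). We know of no earlier study of such equilibria across all information structures.

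The bound $Q^*\le C(n)$ uses only constant deviations, and that argument is not new. For a single WTP, \citet[Theorem 5]{FLN2016} obtain the tight bound $ne^{1-n}$ for coarse correlated equilibria, in the language of first-price auctions. \citet[Theorem 2.5]{MLJR2026} use a discrete form of the same inequality for general demand. See also \cite{NP2010}, and \cite{Zhang2026} for coarse equilibria of auctions with incomplete information. A coarse equilibrium does not let a deviating firm use its signal. What is new here is that profit close to $C(n)$, in the sense of Theorem~\ref{thm:main}, survives when the firm can re-optimize over an arbitrary formula space, and that $e-2$ is the sharp constant.

Other classes of deviations between the constant maps and all maps behave differently. On a price grid, the semicoarse equilibria of \cite{AB2025} are competitive under concavity assumptions. Also on a grid, \citet[Theorem 2.4]{MLJR2026} show that two firms with unrestricted deviations force competitive profits, and Proposition~\ref{prop:cap} is the analogue for ceilings. Two ingredients of Step 2 are borrowed. The equal-revenue tail $c/a$ appears in \cite{BBM2015} and \cite{FLN2016}. Placing losing quotes so that a firm is indifferent to price cuts follows \cite{BBM2021}.

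Our results describe what a designed segmentation can sustain. The segmentation depends on the formula spaces, the zero-price equilibrium continues to exist, and firms stay away from some consumers by quoting above $\ow$. It would be useful to know how much profit survives when signals must satisfy a natural statistical restriction, such as independence conditional on WTP. For fixed $n$ with $\E\omega<nR$, we have not determined $Q^*$ exactly, or whether it depends on the formula spaces at all.

\end{document}
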